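# Approximability and Subexponential Complexity of Maximum Consecutive Ones Submatrix with Sparse Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of selecting as many columns of a 0/1-matrix as possible so that they have the Consecutive Ones Property. Each of the $n$ columns has at most a constant number $\Delta$ of 1's, and the rows are unrestricted. We show that, unless P = NP, the best polynomial-time approximation factor is $2^{\Theta(\Delta)}$. We also show that subexponential time lowers the factor in steps. Assuming the Exponential Time Hypothesis, for a fixed integer $t\ge1$ and $1/(t+1)<\beta<1/t$, the best factor attainable in $2^{O(n^\beta)}$ time is $\Theta(\Delta^t)$ as $\Delta$ grows. In contrast, any fixed bound on the number of 1's per row allows a polynomial-time factor of $O(\Delta)$ that does not depend on this bound.

## 1 Introduction

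A set of columns of a 0/1-matrix has the *Consecutive Ones Property (C1P)* if it can be ordered so that the 1's of each row form an interval. The property can be tested in linear time [5]. When a matrix fails the test, as noisy data in physical mapping do, one wants to retain a large part of it. This leads to the following problem.

> **Maximum Consecutive Ones Submatrix (Max-COS)**
> **Input:** A 0/1-matrix $M$ with $n$ columns.
> **Task:** Find a largest set of columns of $M$ that has the C1P.

The complementary problem, Min-COS, minimizes the number of discarded columns. In an *$(x,y)$-matrix*, all column sums are at most $x$ and all row sums are at most $y$. A star stands for the absence of a bound. We write approximation factors as numbers that are at least one.

Max-COS is NP-hard on $(2,4)$-matrices [14], and also on $(2,3)$- and $(3,2)$-matrices [21]. Tan and Zhang [21] gave factor-2 approximations for $(2,*)$- and $(3,2)$-matrices. Dom, Guo, and Niedermeier [8] showed that on $(*,2)$-matrices Max-COS inherits the $n^{1-\epsilon}$ inapproximability of Independent Set (see also [21]). They also approximated Min-COS on $(*,\Delta)$-matrices within a factor linear in $\Delta$, and they proposed studying the opposite regime, where the rows are unrestricted. For later results on deleting few columns or rows, see [9, 19].

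We treat this regime for Max-COS and ask how much of the inapproximability in [8] survives on $(\Delta,*)$-matrices. To our knowledge, no constant-factor approximation was known for any $\Delta\ge3$, and no lower bound was known that is superlinear in $\Delta$. The route through graphs taken in [8, 21] cannot give such a bound, since in a $(\Delta,2)$-matrix one greedily finds $n/(\Delta+1)$ columns no two of which have a 1 in the same row.

Our results are as follows. Throughout, $\Delta$ is a constant and $\mathrm e$ is Euler's number.

1. For $\Delta\ge5$, it is NP-hard to approximate Max-COS on $(\Delta,*)$-matrices within a factor of $2.5^{\lfloor\Delta/5\rfloor}$. A factor of $6^{\Delta+1}$ is attainable in polynomial time.

2. Let $t$ be an integer with $1\le t\le\Delta/3$, and let $1/(t+1)<\beta<1/t$. Under the Exponential Time Hypothesis (ETH), the best factor attainable on $(\Delta,*)$-matrices in $2^{O(n^\beta)}$ time lies between
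$$\left(\frac{\lfloor\Delta/t\rfloor}{2}\right)^t\qquad\text{and}\qquad\left(\mathrm e\left(\frac{\Delta}{t}+4\right)\right)^t .$$
Thus it has order $\Delta$ for $1/2<\beta<1$, order $\Delta^2$ for $1/3<\beta<1/2$, and so on.

3. For every constant $y$, Max-COS on $(\Delta,y)$-matrices can be approximated in polynomial time within a factor of $\mathrm e(\Delta+4)$. So the exponential lower bound needs rows with unboundedly many 1's, unless P = NP.

The algorithms are deterministic. Their exponents grow rapidly with $\Delta$, and their purpose is to show that the lower bounds have the right order.

*Origins of the techniques.* Our hardness gadget iterates Feige's partition system for Maximum Coverage [11]. Recursive coverage constructions have been used for multilevel facility location [17]. We amplify the gap with a matrix version of the graph composition familiar from Independent Set [12].

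The algorithms use hierarchical shifting [10, 15], a linear program with conditional packing constraints [4, 6] (see [1] for a general framework), and the tree rounding of Garg, Konjevod, and Ravi [13]. Damping conflicts by thinning every level of a tree is an idea of Bamas and Rohwedder [2], and resolving conflicts by priorities is in the spirit of [3]. We add a way of enforcing choices through the C1P, a structure theorem for near-optimal solutions, and a rounding analysis whose loss does not depend on $n$.

## 2 Preliminaries

We treat a column as the set of rows in which it has a 1. Different columns may be equal as sets. The optimum value of Max-COS on $M$ is $\operatorname{opt}(M)$. Deleting rows or columns preserves the C1P. We assume that $n\ge2$ and that there are no all-zero rows, so a $(\Delta,*)$-matrix has at most $\Delta n$ rows. In running times, $O$-notation hides factors that depend on $\Delta$.

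By the Sparsification Lemma, ETH implies that 3-SAT with $\nu$ clauses cannot be decided in $2^{o(\nu)}$ time [16].

An instance of *Label Cover* consists of a bipartite graph with sides $V$ and $W$, possibly with parallel edges, two alphabets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge $e$. A *labeling* $f$ maps $V$ to $\Sigma$ and $W$ to $\Gamma$. It *satisfies* an edge $e$ between $v\in V$ and $w\in W$ if $\pi_e(f(v))=f(w)$. We use the following theorem of Moshkovitz and Raz.

**Theorem 1 ([18]; see [7, Sect. 2.1] for this form).** *For every constant $\delta>0$ there is a polynomial-time reduction from 3-SAT formulas with $\nu$ clauses to Label Cover instances with at most $\nu^{1+o(1)}$ vertices such that the following holds.*

1. *Vertices on the same side have equal degrees. The degrees and alphabet sizes are bounded in terms of $\delta$.*
2. *If the formula is satisfiable, then some labeling satisfies all edges.*
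3. *Otherwise, every labeling satisfies at most a $\delta$-fraction of the edges.*

## 3 Hardness Results

We first obtain a gap of $\Delta/2$ by a reduction of almost linear size. Then we multiply such gaps.

**Lemma 1.** *For every constant $\Delta\ge3$ there is a polynomial-time reduction that maps a 3-SAT formula with $\nu$ clauses to a $(\Delta,*)$-matrix $M$ with at most $\nu^{1+o(1)}$ columns and an integer $B$. If the formula is satisfiable, then $\operatorname{opt}(M)\ge B$. Otherwise, $\operatorname{opt}(M)<2B/\Delta$.*

*Proof.* Let $h=\Delta-2$. For $0\le\eta<1$, define
$$\gamma_0(\eta)=1,\qquad \gamma_j(\eta)=1-\exp\left(-\frac{\gamma_{j-1}(\eta)}{1-\eta}\right).$$
For $s>0$ we have
$$\frac1{1-\mathrm e^{-s}}=\frac12+\frac12\coth\frac s2>\frac12+\frac1s .$$
Hence $1/\gamma_h(0)>1+h/2=\Delta/2$. By continuity, we can fix $\eta>0$ with
$$\gamma_h(\eta)+2\eta<2/\Delta. \tag{1}$$
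Apply Theorem 1 with $\delta=\eta^2$.

*Construction.* Give every $v\in V$ a *type* $\tau(v)$ so that distinct vertices with a common neighbor have distinct types. Since the degrees are bounded, a greedy assignment uses a constant number of types. A *color* is a pair consisting of a type and a label from $\Sigma$. Call $\sigma\in\Sigma$ *admissible* for $v$ if $\pi_e(\sigma)=\pi_{e'}(\sigma)$ for all parallel edges $e,e'$ at $v$.

For $w\in W$, let $U_0(w)$ be the set of edges at $w$. For $1\le j\le h$, let $U_j(w)$ be the set of all maps from $\Gamma$ to $U_{j-1}(w)$. These sets have bounded size, and we regard them as pairwise disjoint. For $z\in U_h(w)$ and $\alpha\in\Gamma$, the *$\alpha$-trail* of $z$ is the sequence $z_h,\dots,z_0$ given by
$$z_h=z,\qquad z_{j-1}=z_j(\alpha).$$
Its last member $z_0$ is an edge between $w$ and some $v\in V$. We say that the trail *ends at* $v$.

The matrix $M$ has one row for each color, one for each $v\in V$, and one for each element of each $U_j(w)$ with $1\le j\le h$. Its columns are grouped into *gadgets*, one per vertex $w\in W$. The gadget of $w$ has a column $(z,\alpha,\sigma)\in U_h(w)\times\Gamma\times\Sigma$ whenever the $\alpha$-trail of $z$ satisfies $\pi_{z_0}(\sigma)=\alpha$ and ends at a vertex $v$ for which $\sigma$ is admissible. This column has its 1's in the $h+2=\Delta$ rows
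$$(\tau(v),\sigma),\quad v,\quad z_1,\quad\dots,\quad z_h. \tag{2}$$
Every gadget has boundedly many columns. Therefore $M$ has $O(|W|)$ columns, and every row other than a color row has boundedly many 1's. Put $B=|W|\cdot|U_h(w)|$, which does not depend on $w$.

*Satisfiable formulas.* Let $f$ satisfy all edges. Then $f(v)$ is admissible for every $v\in V$. For each $w\in W$ and $z\in U_h(w)$, select the column $(z,f(w),f(v))$, where $v$ is the end of the $f(w)$-trail of $z$. This selects $B$ columns.

Among the selected columns, each entry of the list (2) determines all entries to its left. So the selected columns containing a given row are exactly those whose lists have a certain prefix. Sorting the lists lexicographically makes these columns consecutive.

*Unsatisfiable formulas.* Let $F$ be a set of columns in an order that witnesses the C1P. Every column contains exactly one color row, so the colors split $F$ into boundedly many intervals.

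Call a row *mixed* if it occurs in two columns of $F$ of different colors. A mixed row is not a color row, and it occurs in the last column of one of the color intervals. Thus there are boundedly many mixed rows, each with boundedly many 1's. Remove from $F$ all columns that contain a mixed row, and call the remainder $F'$. Then $|F\setminus F'|\le C$, where $C$ depends only on $h$ and on the bounds for degrees and alphabets.

Taking a constant number of disjoint copies of the Label Cover instance changes neither these bounds nor the largest satisfiable fraction of edges. We do this before the construction, so that $C\le\eta B$.

All columns of $F'$ containing row $v$ have the same label $\sigma$. Call this label $f(v)$, choosing it arbitrarily if there is no such column. For $w\in W$, let $\mu_w$ be the largest fraction of the edges at $w$ that one label for $w$ satisfies, given these labels on $V$. All vertices of $W$ have the same degree, so the average of $\mu_w$ is at most $\eta^2$. Hence $\mu_w\le\eta$ for all but at most an $\eta$-fraction of $W$.

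Fix $w$ with $\mu_w\le\eta$. For $0\le j\le h$ and $\alpha\in\Gamma$, let $S_{j,\alpha}\subseteq U_j(w)$ consist of the members $z_j$ of the $\alpha$-trails of the columns $(z,\alpha,\sigma)\in F'$ in the gadget of $w$. Put
$$s_{j,\alpha}=\frac{|S_{j,\alpha}|}{|U_j(w)|},\qquad s_j=\sum_{\alpha\in\Gamma}s_{j,\alpha}.$$
An edge $e\in S_{0,\alpha}$ with endpoint $v\in V$ has $\pi_e(f(v))=\alpha$. Therefore $s_{0,\alpha}\le\eta$ and $s_0\le1$.

Now let $j\ge1$. Two columns of $F'$ that share a row from $U_j(w)$ have the same color. Their trails end at neighbors of $w$ of the same type, and hence at the same vertex. The two columns also have the same $\sigma$, so by admissibility they have the same $\alpha$. It follows that the sets $S_{j,\alpha}$, $\alpha\in\Gamma$, are pairwise disjoint. Taking $j=h$, it also follows that $F'$ has exactly $s_h|U_h(w)|$ columns in this gadget.

If $z\in S_{j,\alpha}$, then $z(\alpha)\in S_{j-1,\alpha}$. For a uniformly random $z\in U_j(w)$, the values $z(\alpha)$, $\alpha\in\Gamma$, are independent and uniform. This gives $s_{j,\alpha}\le s_{j-1,\alpha}\le\eta$ by induction. Together with disjointness it also gives
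$$s_j\le1-\prod_{\alpha\in\Gamma}(1-s_{j-1,\alpha})\le1-\exp\left(-\frac{s_{j-1}}{1-\eta}\right),$$
where we used $1-s\ge\exp(-s/(1-\eta))$ for $0\le s\le\eta$. Consequently $s_h\le\gamma_h(\eta)$.

The argument that a column of $F'$ is determined by its row $z_h$ did not use $\mu_w\le\eta$. So each of the other gadgets contributes at most $|U_h(w)|$ columns. Altogether,
$$|F|\le\gamma_h(\eta)B+\eta B+C<2B/\Delta$$
by (1). □

For matrices $M$ and $M'$, define $M\otimes M'$ as follows. Its columns are the pairs $(c,c')$ of a column of $M$ and a column of $M'$. Its rows are the rows of $M$ and the pairs $(c,r')$ of a column of $M$ and a row of $M'$. Column $(c,c')$ contains the rows $r\in c$ and the rows $(c,r')$ with $r'\in c'$. Thus column sums add up.

**Lemma 2.** $\operatorname{opt}(M\otimes M')=\operatorname{opt}(M)\cdot\operatorname{opt}(M')$.

*Proof.* The Cartesian product of two ordered solutions, sorted lexicographically, is a solution for $M\otimes M'$.

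Conversely, let $F$ be a solution for $M\otimes M'$. Keep one column of $F$ for each first coordinate that occurs, and keep only the rows of $M$. The result has the C1P, so at most $\operatorname{opt}(M)$ first coordinates occur. The columns of $F$ with first coordinate $c$, restricted to the rows $(c,r')$, form a solution for $M'$. So there are at most $\operatorname{opt}(M')$ of them. □

**Theorem 2.** *Let $t\ge1$ and $\Delta\ge3t$ be constant integers, and let $\rho=(\lfloor\Delta/t\rfloor/2)^t$.*

1. *It is NP-hard to approximate Max-COS on $(\Delta,*)$-matrices within a factor of $\rho$.*
2. *Under ETH, this factor cannot be attained in $2^{O(n^\beta)}$ time for any constant $\beta<1/t$.*

*Proof.* Apply Lemma 1 with $\Delta_0=\lfloor\Delta/t\rfloor\ge3$, and form the product of $t$ copies of the resulting matrix. This is a $(\Delta,*)$-matrix with $n\le\nu^{t+o(1)}$ columns. By Lemma 2, its optimum is at least $B^t$ if the formula is satisfiable, and less than $B^t/\rho$ otherwise. A factor-$\rho$ approximation distinguishes the two cases. For $\beta<1/t$ we have $n^\beta=o(\nu)$, which proves the second claim. □

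Taking $t=\lfloor\Delta/5\rfloor$ gives the exponential lower bound.

**Corollary 1.** *For every constant $\Delta\ge5$, it is NP-hard to approximate Max-COS on $(\Delta,*)$-matrices within a factor of $2.5^{\lfloor\Delta/5\rfloor}$.*

## 4 $(\Delta,*)$-Matrices

We now give algorithms that complement Theorem 2. We show that almost all of an optimal solution can be described by a shallow tree of small matrices. We then search for such a tree by linear programming.

**Definitions and Observations.** For each column $c$, add a *private row* whose only 1 is in $c$. This does not change which column sets have the C1P. The columns are now distinct sets of size at most $D=\Delta+1$.

Fix positive integers $q$ and $t$. A *pattern* $P$ is a nonempty family of at most $q$ sets of rows, each of size at most $D$, that has the C1P when its members are read as columns. The empty set may be a member. Let $R(P)$ be the union of the members.

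**Definition 1.** For a pattern $P_0$, the *pattern tree* $T(P_0)$ has as nodes all sequences
$$u=(P_0,A_0,P_1,A_1,\dots,A_{j-1},P_j),\qquad 0\le j\le t,$$
in which the $P_i$ are patterns, $A_i\in P_i$, and the sets $R(P_0),\dots,R(P_j)$ are pairwise disjoint. The root is $(P_0)$, and the parent of any other node is obtained by dropping its last two entries. The node $u$ *claims* the rows in $R(u)=R(P_j)$.

An *offer at $u$* is a pair $(u,c)$ in which $c$ is a column of the form $A_0\cup\dots\cup A_{j-1}\cup A_j$, where $A_j\in P_j$ contains the private row of $c$. Each row $r\in c$ is claimed by exactly one node on the path from the root to $u$. This node is the *owner* of $r$ in the offer.

Informally, a child refines one member of its parent's pattern by means of new rows. A set of offers is *consistent* if no row has different owners in two of its offers. A subtree is *clean* if it contains the root and its nodes claim pairwise disjoint sets.

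**Lemma 3.** *The columns of a consistent set of offers are pairwise distinct and have the C1P.*

*Proof.* In an offer $(u,c)$, the owner of the private row of $c$ is $u$. Hence consistent offers with the same column coincide.

Fix a linear order on all patterns, and order the members of each pattern so as to witness its C1P. To an offer $(u,c)$ assign the word consisting of the sequence $u$ followed by the set $c\cap R(u)$. Sort the offers lexicographically by these words, with a word preceding its extensions.

Let $r$ be a row that occurs in some of the offers, and let $v$ be its common owner. The column of an offer contains $r$ exactly if its word begins with $v$, followed by a set that contains $r$. These sets are consecutive members of the last pattern of $v$. So the corresponding words are consecutive as well. □

The following structure theorem shows that little is lost by restricting attention to clean subtrees.

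**Theorem 3.** *Let $K>4D$, $L\ge1$, and $N\ge K^{2K}$ be integers, and put $q=K^{2K}N$ and $t=\min\{L,D\}$. Suppose that $n\le N^{L+1}$, or that every row of the $(\Delta,*)$-matrix $M$ has at most $N^L$ 1's. Then some pattern tree $T(P_0)$ has a clean subtree whose nodes carry at least $(1-4D/K)\operatorname{opt}(M)$ offers.*

*Proof.* Place an optimal solution $F$ on consecutive integers, in an order that witnesses the C1P. Every row $r$ that occurs in $F$ becomes an interval $I_r$ of $\ell_r$ integers, and $\sum_r\ell_r\le D|F|$.

*Step 1: A random hierarchy of cells.* Choose $i\in\{0,\dots,K-1\}$ uniformly. Put $g_0=1$ and $g_j=K^{2i}N^j$ for $1\le j\le L$. Then choose $s\in\{0,\dots,g_L-1\}$ uniformly. For $0\le j\le L$, the *cells of level $j$* are the intervals
$$\{s+ag_j,\ \dots,\ s+(a+1)g_j-1\},\qquad a\in\mathbb Z.$$
The only cell of level $L+1$ is the *top cell* $\mathbb Z$. Since $g_j$ divides $g_{j+1}$, the cells form a tree under inclusion.

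Let $j(r)$ be the largest $j\in\{0,\dots,L\}$ such that $j=0$ or $\ell_r>Kg_j$. If $I_r$ lies within one cell of level $j(r)+1$, call this cell the *home* of $r$. In that case the *core* of $r$ is the union of the level-$j(r)$ cells contained in $I_r$. A row without a home has an empty core.

We claim that $r$ has no home with probability at most $2/K$. As $N\ge K^{2K}$, the ranges
$$(K^{2i-1}N^j,\ K^{2i+1}N^j],\qquad 0\le i<K,\quad 1\le j\le L,$$
are pairwise disjoint. So there is at most one value of $i$ for which $g_j/K<\ell_r\le Kg_j$ holds for some $j\ge1$. Consider any other value of $i$. If $j(r)=L$, then the top cell is the home of $r$. If $j(r)<L$, then $\ell_r\le Kg_{j(r)+1}$, and hence $\ell_r\le g_{j(r)+1}/K$. In this case a cell boundary of level $j(r)+1$ splits $I_r$ with probability at most $1/K$ over the choice of $s$. This proves the claim.

If $r$ has a home, then at most $2\ell_r/K$ elements of $I_r$ lie outside its core. Indeed, there are none if $j(r)=0$, and at most $2g_{j(r)}$ otherwise. The expected number of elements of $I_r$ outside the core is therefore at most $4\ell_r/K$.

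Delete these elements from $F$, for all rows $r$. For some choice of $i$ and $s$, the remaining set $F'$ satisfies $|F'|\ge(1-4D/K)|F|$. Fix this choice. From now on, consider only cells that meet $F'$ and rows that occur in $F'$. All these rows have homes.

*Step 2: One pattern per cell.* Let $X$ be a child of a cell $Y$. Suppose that a column of $F'\cap X$ contains a row $r$ with home $Y$. This column lies in the core of $r$, so $X\subseteq I_r$. Thus all columns of $F'\cap X$ contain the same set of rows with home $Y$. Call this set $A(X)$, and put
$$P(Y)=\{A(X): X\text{ is a child of }Y\}.$$
This family is a submatrix of $F'$, so it has the C1P. The set $R(P(Y))$ consists of the rows with home $Y$. Moreover, each $c\in F'$ is the disjoint union of the sets $A(X)$ over all cells $X\ne\mathbb Z$ that contain $c$.

A cell other than the top cell has at most $K^{2i}N\le q$ children. If $n\le N^{L+1}$, then at most $N+2\le q$ children of the top cell meet $F'$. If all rows have at most $N^L$ 1's, then no row has $j(r)=L$, and $P(\mathbb Z)=\{\emptyset\}$. In either case, every $P(Y)$ is a pattern.

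*Step 3: Skipping empty sets.* Put $P_0=P(\mathbb Z)$. Call a cell *essential* if it is the top cell or the home of a row. We define a sequence $u(Y)$ for each essential cell, starting with $u(\mathbb Z)=(P_0)$.

Let $Y\ne\mathbb Z$ be essential. Let $Z$ be the smallest cell properly containing $Y$ such that $Z=\mathbb Z$ or $A(X)\ne\emptyset$, where $X$ denotes the child of $Z$ that contains $Y$. Then $Z$ is essential. Obtain $u(Y)$ by appending $A(X)$ and $P(Y)$ to $u(Z)$.

Write $u(Y)=(P_0,A_0,\dots,A_{j-1},P_j)$. These patterns come from cells of distinct levels between $1$ and $L+1$, so $j\le L$. Take a column $c\in F'$ that contains a row with home $Y$. Then $A_1,\dots,A_{j-1}$ and $c\cap R(P_j)$ are $j$ disjoint nonempty subsets of $c$, so $j\le D$. Since every row has only one home, the sequences $u(Y)$ are nodes of $T(P_0)$ and form a clean subtree.

Finally, let $c\in F'$, and let $Y$ be the level-1 cell containing $c$. This cell is the home of the private row of $c$, so it is essential. Only empty sets $A(X)$ were skipped in forming $u(Y)$. Hence $(u(Y),c)$ is an offer, and the subtree carries at least $|F'|$ offers. □

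**Algorithms.** By Lemma 3 it suffices to find many consistent offers, even if their nodes do not form a clean subtree. This freedom matters: a conflict on a row should cost only the columns that contain this row, rather than a whole pattern.

**Lemma 4.** *Fix a rational $p\in(0,1)$. Suppose that $T(P_0)$ has a clean subtree with $k$ offers. Then a consistent set of at least*
$$p^t(1-p)^{D/(1-p)}\cdot k$$
*offers can be found deterministically in time polynomial in $n$ and the size of $T(P_0)$.*

*Proof.* Write $a\preceq v$ if $a$ lies on the path from the root to $v$, and $a\prec v$ if in addition $a\neq v$. Solve the linear program that maximizes $\sum_{(u,c)}x_u$, summed over all offers, subject to
$$x_{\mathrm{root}}=1,\qquad 0\le x_u\le x_{\mathrm{parent}(u)}\quad\text{for all other nodes }u,$$
$$\sum_{v\succeq a,\ r\in R(v)}x_v\le x_a\qquad\text{for all nodes }a\text{ and rows }r. \tag{3}$$
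The indicator vector of a clean subtree is feasible, so the optimum $\Lambda$ is at least $k$. We may assume that $\Lambda>0$. Discard all nodes with $x_u=0$, together with their offers. The *weight* of an offer $o=(u,c)$ is $x_o=x_u$.

*Priorities.* For $r\in R(v)$, define $b(v,r)$ so that $x_v\,b(v,r)$ is the total weight of the offers in which $v$ owns $r$. Each column has at most $D$ rows, so
$$\sum_v\sum_{r\in R(v)}x_v\,b(v,r)\le D\Lambda. \tag{4}$$
For distinct nodes $v,v'$ that both claim $r$, say that $v'$ *beats $v$ on $r$* if $b(v',r)\ge b(v,r)$. In case of a tie, each beats the other.

By Definition 1, neither of two such nodes is an ancestor of the other. Let $a(v,v')$ be their lowest common ancestor. Let $Q(v,v')$ be the nonempty set of nodes $w$ with $a(v,v')\prec w\preceq v'$.

For an offer $o=(u,c)$, let $Q(o)$ be the set of nodes $w\preceq u$ other than the root. A *threat* to $o$ is a triple $(r,v,v')$ such that $r\in c$, the node $v$ owns $r$ in $o$, and $v'$ beats $v$ on $r$. Since $v\preceq u$, the sets $Q(o)$ and $Q(v,v')$ are disjoint.

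*An estimator.* Give each node $w$ other than the root a variable $\theta_w\in[0,1]$, and write $\theta(Q)=\prod_{w\in Q}\theta_w$. Define
$$\Phi(\theta)=\sum_{o}\ \theta(Q(o))\prod_{\text{threats }(r,v,v')\text{ to }o}\bigl(1-\theta(Q(v,v'))\bigr).$$

If $\theta$ is a 0/1-vector, then each summand is 0 or 1, and the offers with summand 1 are consistent. To see this, suppose that two of them, $o$ and $o'$, have different owners $v$ and $v'$ for a row $r$. By symmetry, assume that $v'$ beats $v$ on $r$. Since $Q(v,v')\subseteq Q(o')$, we have $\theta(Q(v,v'))=1$. Then the summand of $o$ is 0, a contradiction.

Next, $\Phi$ is convex in each single variable $\theta_w$. If $w\in Q(o)$, then the summand of $o$ is linear in $\theta_w$, by the disjointness noted above. Otherwise it is a nonnegative multiple of a product of factors $1-\lambda\theta_w$ with $0\le\lambda\le1$. Such a product has a nonnegative second derivative on $[0,1]$.

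We can therefore move the variables to 0 or 1, one at a time, without decreasing $\Phi$. This is the method of pessimistic estimators [20], and it takes polynomial time. It remains to find a good starting point.

*The starting point.* Put $\theta_w=p\,x_w/x_{\mathrm{parent}(w)}$. The products telescope, giving
$$\theta(Q(o))\ge p^tx_o,\qquad \theta(Q(v,v'))=p^{\operatorname{dist}(a,v')}\,\frac{x_{v'}}{x_a}\le p\quad\text{for }a=a(v,v').$$
Let $Z_o$ be the sum of $\theta(Q(v,v'))$ over all threats $(r,v,v')$ to $o$. Then
$$
\begin{aligned}
\sum_ox_oZ_o
&=\sum_r\ \sum_{v'\text{ beats }v\text{ on }r}x_v\,b(v,r)\,\theta(Q(v,v'))\\
&\le\sum_{v'}\sum_{r\in R(v')}x_{v'}\,b(v',r)\sum_{a\prec v'}p^{\operatorname{dist}(a,v')}\sum_{v\succeq a,\ r\in R(v)}\frac{x_v}{x_a}\\
&\le D\Lambda\cdot\frac p{1-p}.
\end{aligned}
$$
The first inequality uses $b(v,r)\le b(v',r)$ and groups the nodes $v$ by $a(v,v')$. The second uses (3), the geometric series, and (4).

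By concavity of the logarithm, $1-z\ge(1-p)^{z/p}$ for $0\le z\le p$. Jensen's inequality with the weights $x_o/\Lambda$ now yields
$$\Phi(\theta)\ge p^t\sum_ox_o(1-p)^{Z_o/p}\ge p^t(1-p)^{D/(1-p)}\Lambda. \qquad\square$$

**Theorem 4.** *For every constant $\Delta$, Max-COS on $(\Delta,*)$-matrices can be approximated deterministically*

1. *within a factor of $6^{\Delta+1}$ in polynomial time, and*
2. *within a factor of $(\mathrm e(\Delta/t+4))^t$ in $2^{O(n^{1/(t+1)}\log n)}$ time, for each integer $t$ with $1\le t\le\Delta$.*

*Proof.* Given parameters as in Theorem 3, enumerate all patterns $P_0$, apply Lemma 4 to each tree $T(P_0)$, and return the columns of the largest set of offers found. By Lemma 3, this is a solution with one column per offer.

There are at most $(Dn+1)^D$ sets of at most $D$ rows. Hence there are $n^{O(q)}$ patterns, and they can be listed in $n^{O(q)}$ time using a C1P test. The trees have depth at most $D$, so the total running time is $n^{O(q)}=n^{O(N)}$ for constant $K$. By Theorem 3 and Lemma 4, the approximation factor is at most
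$$\frac{p^{-t}(1-p)^{-D/(1-p)}}{1-4D/K}. \tag{5}$$

For the first claim, take $N=K^{2K}$, $L=\max\{n,D\}$, and $p=1/3$. Then $N$ is constant and $t=D$. The numerator of (5) is $(3\cdot(3/2)^{3/2})^D<5.6^D$. A sufficiently large constant $K$ makes (5) at most $6^D$.

For the second claim, take $L=t$, $N=\max\{K^{2K},\lceil n^{1/(t+1)}\rceil\}$, and $p=t/(t+D)$. The numerator of (5) is
$$\left(1+\frac Dt\right)^t\left(1+\frac tD\right)^{t+D}\le\left(\mathrm e\left(\frac Dt+2+\frac tD\right)\right)^t<\left(\mathrm e\left(\frac\Delta t+4\right)\right)^t.$$
Here we used $(1+t/D)^D\le\mathrm e^t$, $D/t\le\Delta/t+1$, and $t<D$. The last inequality is strict, so a sufficiently large constant $K$ again absorbs the denominator. □

Corollary 1 and Theorems 2 and 4 together give the first two results of the introduction.

**Corollary 2.** *For Max-COS on $(\Delta,*)$-matrices with constant $\Delta$, the following holds.*

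1. *Unless P = NP, the infimum of the factors attainable in polynomial time grows as $2^{\Theta(\Delta)}$.*
2. *Assume ETH. Let $t$ be an integer with $1\le t\le\Delta/3$, and let $1/(t+1)<\beta<1/t$. Then the infimum of the factors attainable in $2^{O(n^\beta)}$ time lies between $(\lfloor\Delta/t\rfloor/2)^t$ and $(\mathrm e(\Delta/t+4))^t$. For fixed $t$, it grows as $\Theta(\Delta^t)$.*

## 5 $(\Delta,y)$-Matrices

On $(\Delta,y)$-matrices, greedily selecting pairwise disjoint columns gives a factor of $\Delta(y-1)+1$. One might expect the best factor to approach that of $(\Delta,*)$-matrices as $y$ grows. However, the dependence on $y$ can be moved entirely into the running time.

**Theorem 5.** *Let $1\le t\le\Delta$ be constant integers. Max-COS on $(\Delta,y)$-matrices can be approximated deterministically within a factor of $(\mathrm e(\Delta/t+4))^t$ in $n^{O(y^{1/t})}$ time. In particular, for every constant $y$, a factor of $\mathrm e(\Delta+4)$ is attainable in polynomial time.*

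*Proof.* Proceed as for the second claim of Theorem 4, but take $N=\max\{K^{2K},\lceil y^{1/t}\rceil\}$. Every row has at most $N^t$ 1's, so Theorem 3 applies with $L=t$. The factor is unchanged, and the running time is $n^{O(N)}$. □

## 6 Future Work

Our bounds determine orders of growth but leave the constants open. In polynomial time, and assuming P ≠ NP, the base of the exponential lies between $2.5^{1/5}$ and $6$. On the first step of the trade-off, $1/2<\beta<1$, the factor lies between $\Delta/2$ and $\mathrm e(\Delta+4)$ under ETH. The exact threshold for $(3,*)$-matrices is also unknown.

Corollary 2 does not cover the transition points $\beta=1/2,1/3,\dots$, because of the logarithmic factor in Theorem 4 and the size overhead in Theorem 1. Finally, it would be useful to know whether a factor of $2^{O(\Delta)}$ can be attained by a polynomial-time algorithm whose exponent does not depend on $\Delta$.

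## References

1. É. Bamas, S. Li, and L. Rohwedder. Randomized rounding over dynamic programs. arXiv:2511.03490, 2025.
2. É. Bamas and L. Rohwedder. Better trees for Santa Claus. In *Proc. 55th STOC*. ACM, 2023.
3. N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing*, 8:533–565, 2012.
4. M. Bateni, M. Charikar, and V. Guruswami. MaxMin allocation via degree lower-bounded arborescences. In *Proc. 41st STOC*. ACM, 2009.
5. K. S. Booth and G. S. Lueker. Testing for the consecutive ones property, interval graphs, and graph planarity using PQ-tree algorithms. *Journal of Computer and System Sciences*, 13:335–379, 1976.
6. D. Chakrabarty, J. Chuzhoy, and S. Khanna. On allocating goods to maximize fairness. In *Proc. 50th FOCS*. IEEE, 2009.
7. M. Cygan, M. M. Halldórsson, and G. Kortsarz. Tight bounds on subexponential time approximation of Set Cover and related problems. arXiv:2008.05374, 2020.
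8. M. Dom, J. Guo, and R. Niedermeier. Approximability and parameterized complexity of consecutive ones submatrix problems. In *Proc. 4th TAMC*, volume 4484 of *LNCS*. Springer, 2007.
9. M. Dom, J. Guo, and R. Niedermeier. Approximation and fixed-parameter algorithms for consecutive ones submatrix problems. *Journal of Computer and System Sciences*, 76:204–221, 2010.
10. T. Erlebach, K. Jansen, and E. Seidel. Polynomial-time approximation schemes for geometric intersection graphs. *SIAM Journal on Computing*, 34(6):1302–1323, 2005.
11. U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.
12. M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, 1979.
13. N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37(1):66–84, 2000.
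14. M. T. Hajiaghayi and Y. Ganjali. A note on the consecutive ones submatrix problem. *Information Processing Letters*, 83(3):163–166, 2002.
15. D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1):130–136, 1985.
16. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.
17. R. Krishnaswamy and M. Sviridenko. Inapproximability of the multi-level uncapacitated facility location problem. In *Proc. 23rd SODA*. SIAM, 2012.
18. D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57(5), Article 29, 2010.
19. N. S. Narayanaswamy and R. Subashini. Obtaining matrices with the consecutive ones property by row deletions. *Algorithmica*, 71:758–773, 2015.
20. P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences*, 37(2):130–143, 1988.
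21. J. Tan and L. Zhang. The consecutive ones submatrix problem for sparse matrices. *Algorithmica*, 48:287–299, 2007.
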